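# A Weyl law for likelihood-informed subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-informed methods for Bayesian inverse problems confine the update from prior to posterior to the leading eigenspace of the posterior-averaged Gauss–Newton Hessian. For linear forward models this subspace is known to be optimal, and its dimension is at most the number of observations. We determine its size and accuracy for a class of nonlinear models on function space. First, at noise level $\sigma$ the eigenvalues obey a Weyl law $\rho_r\sim\sigma^{-2}(W/r)^{2s}$, with explicit $s$ and $W$. Second, as the noise and the error tend to zero, the subspace is asymptotically optimal among all subspaces of its dimension, and its Kullback–Leibler error is one quarter of the sum of the discarded eigenvalues. Third, every subspace approximation of dimension $o(\sigma^{-2/(2s-1)})$, even a local or adaptive one, becomes singular to the posterior. Truncation at a fixed eigenvalue threshold always falls in this range. We verify the hypotheses for an elliptic coefficient problem with point observations and for a conditioned diffusion.

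*Keywords:* likelihood-informed subspace, infinite-dimensional inverse problems, Weyl law, Markov chain Monte Carlo, small-noise limit

## 1. Introduction

Posterior distributions over functions are often explored by splitting the parameter space into a finite-dimensional part, on which the data matter, and a complement, on which the posterior stays close to the Gaussian prior. The dimension-independent likelihood-informed (DILI) samplers of Cui, Law and Marzouk [1], building on [2], take the first part to be the leading eigenspace of the posterior-averaged Gauss–Newton Hessian. This is the global *likelihood-informed subspace* (LIS). For a linear forward model the construction is optimal [3]. For a nonlinear model it is a heuristic, and its size is unexplained. In the elliptic example of [1], 25 observations produce an LIS of dimension 66, and dividing the noise by five raises this to 193.

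Later theory has supplied error certificates. Zahm et al. [4] bound the Kullback–Leibler error by half the sum of the discarded eigenvalues of a related gradient matrix. Cui and Zahm [5] average such bounds over the data, and Cui and Tong [6] include sampling errors. Li et al. [7] sharpen the certificate and add a lower bound based on the first two posterior moments. These results do not determine how fast the eigenvalues decay, or whether another subspace would do much better. We know of no matching upper and lower bounds for a nonlinear PDE model.

We answer both questions, with exact leading constants, for a class that contains the two forward models of [1]. The global LIS is asymptotically optimal. However, the dimension it needs grows as a power of the signal-to-noise ratio, even with a single observation, and the customary truncation rule selects a smaller power. The lower bounds apply however the subspace is found, so they also cover active subspaces [8] and lazy transport maps [9].

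The cause is the second derivative of the forward model, which the Gauss–Newton approximation omits. At fine scales the gradient of an observation is this second derivative applied to the random parameter. Averaging low-rank local Hessians therefore produces a pseudodifferential operator. Our description of the gradient is in the spirit of Bony's paralinearization [10]. We also borrow the spectral asymptotics and adaptive partitions of Birman and Solomyak [11, 12], and laminates and the div–curl lemma [13] from homogenization. The Gaussian moment comparison of [7] is used conditionally on the subspace coordinates.

Section 2 fixes notation and Section 3 states the general results. Sections 4 and 5 treat the two examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Theoretical background

### 2.1. Bayesian inference framework

Let $D\subset\mathbb R^d$ be open, let $\mathcal H=L^2(D)$ with norm $|\cdot|$, and let $v$ be white noise on $\mathcal H$, with law $\gamma$. The unknown is $u=Kv$, a Gaussian element of a separable Banach space $\mathcal X$, where $K$ is a square root of the prior covariance. The forward model is $F:\mathcal X\to\mathbb R^m$, and $\nabla F_i=K^*F_i'(u)\in\mathcal H$ is the gradient with respect to $v$.

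The data are $y\sim\mathcal N(F(u^\dagger),\sigma^2I)$, where $u^\dagger$ is drawn from the prior and $0<\sigma\le1$. The residual, misfit and posterior are
$$e=\frac{F(u)-y}{\sigma},\qquad \eta=\tfrac12|e|^2,\qquad \mu(dv)=Z^{-1}\exp(-\eta)\,\gamma(dv).$$
We write $\mathbb E_\mu$ for posterior expectation and $\mathbb E$ for expectation over both $y$ and $v\sim\mu$. Under the latter, $v\sim\gamma$ and $e\sim\mathcal N(0,I)$ are independent.

All limits and order symbols for data-dependent quantities are in probability over $y$. The data are tight and have density $Z/(2\pi\sigma^2)^{m/2}$, so
$$d\mu/d\gamma\le 1/Z,\qquad \log(1/Z)\le m\log(1/\sigma)+O(1).\tag{1}$$

### 2.2. Likelihood-informed subspace

The expected Gauss–Newton Hessian of [1] is
$$S=\sigma^{-2}\sum_{i=1}^m\mathbb E_\mu[\nabla F_i\otimes\nabla F_i].$$
Let $\rho_1\ge\rho_2\ge\cdots$ be its eigenvalues and put $\tau_r=\sum_{j>r}\rho_j$. The global LIS $U_r$ is spanned by the first $r$ eigenvectors.

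For a finite-dimensional $U\subset\mathcal H$, let $P=P_U$ be the orthogonal projector and $P_\perp=I-P$. For $z\in U$, let $\gamma_{U,z}$ be the law of $z+P_\perp v$ under the prior. A *subspace approximation* on $U$ is a mixture of these laws over $z$. In Kullback–Leibler divergence from $\mu$, the best one is $\mu_U$, which gives $z$ its posterior marginal [4]. Put
$$\mathrm{KL}(U)=D_{\rm KL}(\mu\,\|\,\mu_U).$$
This is the posterior mean of the divergence of $\mu(\cdot\mid Pv)$ from the prior on $U^\perp$. For $U\subset U'$,
$$0\le \mathrm{KL}(U)-\mathrm{KL}(U')\le\tfrac12\mathbb E_\mu|P_{U'\ominus U}\nabla\eta|^2.\tag{2}$$
This follows from the chain rule and the logarithmic Sobolev bound of [4], applied to the marginal of $\mu$ on $U'$.

The Metropolis-within-Gibbs samplers of [1] update the complement by proposing
$$v'=Pv+\sqrt{1-b^2}\,P_\perp v+bP_\perp v'',\qquad v''\sim\gamma,\quad 0<b\le1.\tag{3}$$
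The move is accepted with probability $\min\{1,\exp(\eta(v)-\eta(v'))\}$. Let $\mathrm{acc}(U,b)$ be the mean of this probability when $v\sim\mu$.

### 2.3. Spectral asymptotics

An *operator of order $-k$* will mean a classical pseudodifferential operator of order $-k<0$ whose kernel is compactly supported in $D\times D$. Its singular values are $O(j^{-k/d})$. Orders add under products, and a commutator is one order lower than the product.

If such an operator is nonnegative with principal symbol $a$, the theorem of Birman and Solomyak [11] gives, for its eigenvalues,
$$\lim_{j\to\infty}j^{k/d}\lambda_j=\langle\!\langle a^{d/k}\rangle\!\rangle^{k/d},\qquad \langle\!\langle f\rangle\!\rangle:=\frac1{d(2\pi)^d}\int_D\int_{|\xi|=1}f\,d\xi\,dx.\tag{4}$$

## 3. Size and optimality of the LIS

We first describe the class of forward models. We then give the spectrum of $S$, the error of the best subspace, and the behaviour of subspaces that are too small.

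### 3.1. A class of nonlinear forward models

Fix $s>1$. For a random $R=(R_1,\dots,R_m)\in\mathcal H^m$, define
$$[\![R]\!]^2=\limsup_{r\to\infty}\ r^{2s-1}\inf_{\dim U\le r}\mathbb E|P_\perp R|^2,$$
where $|P_\perp R|^2=\sum_i|P_\perp R_i|^2$ and $U$ is deterministic. Adding subspaces shows that $[\![R+R']\!]\le2^s([\![R]\!]+[\![R']\!])$.

**Assumption 3.1.**

1. $F$ is $C^2$, $\|F'(u)\|\le C\exp(C\|u\|_{\mathcal X})$, and the prior law of $F(u)$ has a density on $\mathbb R^m$.
2. Almost every $u_0$ lies in an open ball $\mathcal O\subset\mathcal X$ with the following property. There are a unit vector $a\in\mathbb R^m$, a constant $c>0$ and $n$-dimensional subspaces $E_n\subset\mathcal H$ such that
$$a\cdot F''(u)[Kh,Kh]\ge cn^{-s}|h|^2\qquad(u\in\mathcal O,\ h\in E_n,\ n\ge1).$$
3. There is a measurable symbol $A(u;x,\xi)\in\mathbb R^m$, with $\langle\!\langle|A|^{1/s}\rangle\!\rangle>0$ almost surely, that has the following property. For each $\varepsilon>0$ there are a finite measurable partition of $\mathcal X$, with indicators $1_k(u)$, and self-adjoint operators $T_{ik}$ of order $-sd$, with principal symbols $a_{ik}$, such that
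$$\nabla F_i=\sum_k1_kT_{ik}v+R_i,\qquad[\![R]\!]\le\varepsilon,\qquad\big\langle\!\big\langle(\mathbb E|A-\tilde A|^2)^{1/(2s)}\big\rangle\!\big\rangle\le\varepsilon,$$
where $\tilde A_i=\sum_k1_ka_{ik}$.

Condition 2 says that the model is curved in many directions. Condition 3 says that its gradient is asymptotically linear in the fine scales of $v$. In both examples, $A$ is the symbol of $K^*F''(u)K$.

The results concern sequences of pairs $(\sigma,r)$. They involve the quantities
$$W=\big\langle\!\big\langle(\mathbb E_\mu|A|^2)^{1/(2s)}\big\rangle\!\big\rangle,\qquad\theta=\sigma^{-1}r^{1/2-s}.$$
Assumption 3.1 is in force for the rest of this section.

### 3.2. The spectrum

**Theorem 3.2 (Weyl law).** *Both $W$ and $1/W$ are $O(1)$, uniformly in $\sigma$. If $r/\log^2(2/\sigma)\to\infty$, then*
$$\rho_r\sim\frac1{\sigma^2}\Big(\frac Wr\Big)^{2s},\qquad\tau_r\sim\frac{r\rho_r}{2s-1}\sim\frac{W^{2s}}{2s-1}\,\theta^2 .$$

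*Proof.* See Appendix B. ∎

The theorem includes fixed noise. Thus $S$ has a power-law spectrum, although every local Hessian has rank at most $m$.

### 3.3. The best subspace

**Theorem 3.3 (Optimality of the global LIS).** *If $\sigma\to0$ and $\theta\to0$, then*
$$\mathrm{KL}(U_r)\ \sim\ \inf_{\dim U\le r}\mathrm{KL}(U)\ \sim\ \frac14\sum_{j>r}\rho_j .$$
*The infimum is taken after the data are observed.*

*Proof.* See Appendix B. ∎

This is a nonlinear counterpart of the optimality theorem of [3]. The constant $1/4$ is half the constant in the logarithmic Sobolev certificate.

### 3.4. Subspaces below the critical dimension

Let $\mathcal M_r$ be the set of all mixtures of the laws $\gamma_{U,z}$, in which both $U$ and $z$ may vary, subject to $\dim U\le r$. It contains the output of every scheme that fixes $r$ linear functionals of $v$ and draws the rest from the prior. The functionals may be chosen locally, randomly or sequentially.

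**Theorem 3.4.**

1. *If $\theta\to\infty$, then $\inf_{\pi\in\mathcal M_r}\|\mu-\pi\|_{\rm TV}\to1$.*
2. *Let $r/\log^2(2/\sigma)\to\infty$. If $b\theta\to\infty$, then $\sup_{\dim U\le r}\mathrm{acc}(U,b)\to0$. If $b\theta\to0$, then $\mathrm{acc}(U_r,b)\to1$.*

*Proof.* See Appendix C. ∎

The critical dimension is therefore $r\asymp\sigma^{-2/(2s-1)}$. Well above it, one global subspace succeeds. Well below it, no family of local subspaces does.

**Corollary 3.5 (Truncation rules).** *Let $\sigma\to0$.*

1. *For a tolerance $\delta\to0$, the least dimension of a subspace with $\mathrm{KL}(U)\le\delta$ is asymptotic to*
$$\Big(\frac{W^{2s}}{4(2s-1)\,\delta\,\sigma^2}\Big)^{1/(2s-1)},$$
*and the global LIS attains this asymptotic.*
2. *Keeping the eigenvalues above a fixed threshold $\varrho>0$, as in [1, 2], gives a dimension $\hat r\sim W(\varrho\sigma^2)^{-1/(2s)}$. Every approximation on that subspace has total variation error tending to one. The acceptance rate of (3) tends to zero whenever $b\,\sigma^{-1/(2s)}\to\infty$.*

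*Proof.* The eigenvalues and the errors are monotone in $r$. Apply Theorems 3.2 and 3.3 on a fine finite grid of deterministic multiples of the stated scales to bracket the random dimensions. For the last two claims, apply Theorem 3.4 with $r=\lceil t\sigma^{-1/s}\rceil$ and $t$ large. Then $\theta\asymp\sigma^{-1/(2s)}$. ∎

**Remark 3.6.** DILI remains exact under any truncation, so for that sampler the loss is in the step size. Theorems 3.2 and 3.3 give $\mathrm{KL}(U_r)\sim r\rho_r/(8s-4)$. The quantity to threshold is therefore $r\rho_r$, which is available from the retained eigenvalues.

## 4. Example 1: Elliptic PDE

### 4.1. Problem setup

Let $\Omega=(0,1)^d$ with $d\ge2$, and let $\kappa=\exp(u)$. The potential $p$ solves
$$-\nabla\cdot(\kappa\nabla p)=f\ \text{ in }\Omega,\qquad\kappa\,\partial_np=0\ \text{ on }\partial\Omega,\qquad\int_{\partial\Omega}p=0 .$$
The source $f$ is Lipschitz, has mean zero, and does not vanish on any open set. We observe $F_i(u)=p(x_i)$ at $m\ge1$ distinct points of $\Omega$. The adjoint state $q_i$ is defined, up to a constant, by
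$$\int_\Omega\kappa\nabla q_i\cdot\nabla\phi=\phi(x_i)-\frac1{|\partial\Omega|}\int_{\partial\Omega}\phi\qquad\text{for smooth }\phi .$$

The prior is a Matérn field of smoothness $0<\nu<1$, restricted to $\Omega$. Thus $D=\mathbb R^d$, and $K$ is the Fourier multiplier with symbol $c_0^{1/2}(c_1+|\xi|^2)^{-\alpha/2}$, where $\alpha=\nu+d/2$ and $c_0,c_1>0$. We take $\mathcal X$ to be the closure of the smooth functions in $C^\beta(\bar\Omega)$, for some $0<\beta<\nu$.

### 4.2. Size of the LIS

**Theorem 4.1.** *Assumption 3.1 holds with $s=1+2\nu/d$ and*
$$A_i(u;x,\xi)=c_0|\xi|^{-2\alpha}\,1_\Omega\,\kappa\Big(2\frac{(\xi\cdot\nabla p)(\xi\cdot\nabla q_i)}{|\xi|^2}-\nabla p\cdot\nabla q_i\Big).$$

*Proof.* See Appendix D. ∎

The number and placement of the sensors affect only the constant $W$. The model of [1] has $d=2$ and an exponential kernel, so $\nu=1/2$ and $s=3/2$. Its eigenvalues decay like $r^{-3}$. A fixed threshold keeps about $\sigma^{-2/3}$ directions, whereas about $\sigma^{-1}$ are needed.

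For constant $W$, dividing the noise by five should multiply $\hat r$ by $5^{2/3}\approx2.92$. The ratio reported in [1] on the $40\times40$ grid is $193/66\approx2.92$. The closeness is partly fortuitous, since $W$ depends on the data and the finest grid in [1] lowers 193 to 176.

## 5. Example 2: Conditioned diffusion

### 5.1. Problem setup

Let $u$ be Brownian motion on $D=(0,T)$, so that $Kv(t)=\int_0^tv$ and $\mathcal X=C([0,T])$. Let
$$dp_t=f(p_t)\,dt+du_t,\qquad p_0=0,\qquad F_i(u)=p_{t_i},\qquad0<t_1<\dots<t_m\le T.$$
We assume that $f$ is smooth with bounded derivatives, and that $f''$ does not vanish identically in any neighbourhood of zero. The double-well drift of [1] satisfies these conditions.

### 5.2. Size of the LIS

**Theorem 5.1.** *Assumption 3.1 holds with $s=2$ and*
$$A_i(u;t,\xi)=\xi^{-2}f''(p_t)\,g_i(t),\qquad g_i(t)=1_{t<t_i}\exp\int_t^{t_i}f'(p).$$

*Proof.* See Appendix E. ∎

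Here the eigenvalues decay like $r^{-4}$. A fixed threshold keeps about $\sigma^{-1/2}$ directions, whereas about $\sigma^{-2/3}$ are needed.

## 6. Conclusions

For the nonlinear models considered here, averaging the Gauss–Newton Hessian over the posterior gives an asymptotically optimal subspace. In the examples, the growth rate of its dimension is set by the spatial dimension and the roughness of the prior. No subspace approximation, and no complement update of the form (3) with a fixed step, remains effective at bounded dimension as the noise vanishes. Samplers that move along level sets of $F$, such as [14], are not subject to this obstruction.

Our results assume data drawn from the model, and they concern the exact operator $S$ rather than a sample estimate. We have not treated smoother Matérn priors or the exact error in the window $\theta\asymp1$.

## Appendix A. Three lemmas

**Lemma A.1.** *Let $\pi\propto\exp(-\eta)\gamma$, where $\eta\ge0$ lies in the Gaussian Sobolev space $W^{1,2}$, and put $\mathcal I=\mathbb E_\pi|\nabla\eta|^2$. Suppose that $\nabla\eta(w)=c+Hw+R(w)$, where $c$ is constant and $H$ is a self-adjoint Hilbert–Schmidt operator with $\|H\|\le\delta\le1/4$. Then, for an absolute constant $C$,*
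$$(\tfrac14-C\delta)\mathcal I-\mathbb E_\pi|R|^2\le D_{\rm KL}(\pi\|\gamma)\le(\tfrac14+C\delta)\mathcal I+C\big(|c|^2+\mathbb E_\pi|R|^2\big).$$

*Proof.* The score of a marginal is a conditional expectation of the projected score. By martingale convergence it suffices to work in finite dimensions.

Let $\pi$ have mean $\bar w$ and covariance $\Sigma$, with eigenpairs $(t_j,f_j)$. Integration by parts shows that the $L^2(\pi)$ projection of $\nabla\eta$ on affine fields is $L=-\bar w+(\Sigma^{-1}-I)(w-\bar w)$. Hence
$$\mathcal I=|\bar w|^2+\sum_j\frac{(1-t_j)^2}{t_j}+\mathbb E_\pi|\nabla\eta-L|^2.$$
Projecting $R$ in the same way gives
$$\sum_jt_j\big|(t_j^{-1}-1)f_j-Hf_j\big|^2+\mathbb E_\pi|\nabla\eta-L|^2\le\mathbb E_\pi|R|^2 .$$
Call $j$ *far* if $|t_j^{-1}-1|>2\delta$. The far terms and the last term of $\mathcal I$ then total at most $4\mathbb E_\pi|R|^2$.

Let $\pi_*=\mathcal N(\bar w,\Sigma)$. Then
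$$D_{\rm KL}(\pi\|\gamma)=\tfrac12|\bar w|^2+\sum_j\tfrac12(t_j-1-\log t_j)+D_{\rm KL}(\pi\|\pi_*).$$
Among Gaussians, $\pi_*$ minimizes the last term. Compare with the Gaussian proportional to $\exp(-\langle c,w\rangle-\frac12\langle w,Hw\rangle)\gamma$ and use its logarithmic Sobolev inequality. This bounds the last term by $\mathbb E_\pi|R|^2$.

The $j$th summand is at most $\frac12(1-t_j)^2/t_j$, and it equals $(\frac14+O(\delta))(1-t_j)^2/t_j$ unless $j$ is far. Finally, $(I+H)\bar w=-c-\mathbb E_\pi R$. Both inequalities follow. ∎

**Lemma A.2.** *Let $T_k$ be finitely many self-adjoint operators of order $-sd$, and let $0\le\mu_k\le1$. Suppose that $S_0=\sum\mu_kT_k^2$ has eigenvalues $\lambda_j\sim wj^{-2s}$ with $w>0$, and put $t_r=\sum_{j>r}\lambda_j$. Fix $0<\varepsilon\le1$. If an orthogonal projector satisfies $\operatorname{rank}P\le(1+\varepsilon)r$ and $\operatorname{tr}(P_\perp S_0)\le(1+\varepsilon)t_r$, then*
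$$\sum_k\mu_k\|P_\perp T_kP\|_{\rm HS}^2\le(C_s\varepsilon^{1/4}+o(1))\,t_r\qquad(r\to\infty).$$
*This is uniform in $P$, and in weights for which $w$ is bounded below.*

*Proof.* Changing the weights by $\delta$ changes $S_0$ by an operator with singular values $O(\delta j^{-2s})$. Hence (4) is uniform in the weights. Absorb $\sqrt{\mu_k}$ into $T_k$, work in an eigenbasis of $S_0$, and let $Q$ project on the indices $j>r$.

*Step 1: $\|QT_k(I-Q)\|_{\rm HS}^2=o(t_r)$.* Since $T_k^2\le S_0$, we have $\|QT_k\|^2\le\lambda_r$. The columns with $j\le\delta r$ or $(1-\delta)r<j\le r$ therefore contribute $O(\delta t_r)$.

Let $B$ be the block of remaining columns. Its row and column eigenvalues differ by at least $c\delta\lambda_r$, so
$$\|B\|_{\rm HS}\le\|S_0B-BS_0\|_{\rm HS}/(c\delta\lambda_r).$$
The operator $S_0B-BS_0$ has norm $O_\delta(r^{-3s})$. It is a block of $[S_0,T_k]$, so its singular values are also $O(j^{-3s-1/d})$. Its squared Hilbert–Schmidt norm is thus $o(r^{1-6s})$, and $\|B\|^2_{\rm HS}=o(t_r)$. Now let $\delta\to0$.

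*Step 2: $\operatorname{tr}(PQS_0)\le C\sqrt\varepsilon\,t_r$.* Let $\pi_j\in[0,1]$ be the diagonal entries of $P$. Then
$$\sum_{j\le r}(\lambda_j-\lambda_r)(1-\pi_j)+\sum_{j>r}(\lambda_r-\lambda_j)\pi_j=\operatorname{tr}(P_\perp S_0)-t_r+\lambda_r(\operatorname{rank}P-r)\le C\varepsilon t_r .$$
For $j>(1+\sqrt\varepsilon)r$ we have $\lambda_r-\lambda_j\ge c\sqrt\varepsilon\lambda_r$. The other indices $j>r$ contribute at most $\sqrt\varepsilon\,r\lambda_r$ to the trace. This proves the step.

*Step 3.* Put $X_k=QT_kQ$. Step 1 gives $\sum\|X_k\|_{\rm HS}^2\sim t_r$. Step 2 gives $\sum\|PX_k\|_{\rm HS}^2=\sum\|X_kP\|_{\rm HS}^2\le C\sqrt\varepsilon\,t_r$. In the Hilbert–Schmidt inner product,
$$\langle P_\perp T_kP_\perp,X_k\rangle=\|X_k\|_{\rm HS}^2-\langle T_kQ,PX_k\rangle-\langle P_\perp T_k,X_kP\rangle .$$
Summing over $k$ and applying Cauchy–Schwarz yields $\sum\|P_\perp T_kP_\perp\|_{\rm HS}^2\ge(1-C\varepsilon^{1/4}-o(1))t_r$. Subtract this from $\sum\|P_\perp T_k\|^2_{\rm HS}=\operatorname{tr}(P_\perp S_0)$. ∎

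**Lemma A.3.** *Let $n\ge3$, and let $\phi$ be $C^2$ with $\nabla^2\phi\ge\lambda I>0$ on an open convex set $O\subset\mathbb R^n$. For each compact $O'\subset O$ there is a point $x_0$ such that, for every $w\sim\mathcal N(w_0,b^2I)$ and every interval $J$,*
$$\mathbb P\big(w\in O',\ \phi(w)\in J,\ |w-x_0|\ge\sqrt n/2\big)\le\frac{2|J|}{\lambda b\sqrt n}.$$

*Proof.* Replace $\phi(w)$ by the supremum over $x\in O'$ of $\phi(x)+\nabla\phi(x)\cdot(w-x)+\frac\lambda2|w-x|^2$. This agrees with $\phi$ on $O'$ and is $\lambda$-strongly convex on $\mathbb R^n$. Let $x_0$ be its minimizer and put $X=(w-x_0)/|w-x_0|$. Then $X\cdot\nabla\phi\ge\lambda|w-x_0|$ almost everywhere.

Write $w=w_0+b\zeta$ and $x_0=w_0+b\zeta_0$. As a field in $\zeta$, the Gaussian divergence of $X$ has second moment
$$1+(n-1)\mathbb E|\zeta-\zeta_0|^{-2}\le1+\tfrac{n-1}{n-2}\le3.$$
Choose $\Psi$ with $\Psi'=1_J$ and $|\Psi|\le|J|/2$. Integration by parts gives
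$$\lambda b\,\mathbb E\big[1_J(\phi)\,|w-x_0|\big]\le\mathbb E[X\cdot\nabla_\zeta\Psi(\phi)]\le|J|.\qquad∎$$

## Appendix B. Proofs of Theorems 3.2 and 3.3

Here $o(1)$ refers to the limit along the sequence $(\sigma,r)$ with $\varepsilon$ fixed. We write $o_\varepsilon(1)$ for a quantity that tends to zero in probability when this limit is followed by $\varepsilon\to0$.

### B.1. Reduction to a pseudodifferential operator

Apply Assumption 3.1(3) with $\varepsilon^{s+1/2}$ in place of $\varepsilon$. Put
$$\mu_k=\mathbb E_\mu1_k,\qquad S_0=\sum_{i,k}\mu_kT_{ik}^2,\qquad W_0=\big\langle\!\big\langle(\mathbb E_\mu|\tilde A|^2)^{1/(2s)}\big\rangle\!\big\rangle.$$
By (4), $j^{2s}\lambda_j(S_0)\to W_0^{2s}$, uniformly in the weights.

Let $U_0$ be the sum of three deterministic subspaces, each of dimension at most $\varepsilon r/3$ and as large as its construction allows:

- one that attains the infimum in the definition of $[\![R]\!]$;
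- one spanned by equally many leading singular vectors of each $T_{ik}$;
- one spanned by the first vectors of a fixed orthonormal basis.

The estimates in this subsection are uniform over finite-dimensional $U\supset U_0$, which may depend on $y$. By construction and Markov's inequality,
$$\mathbb E_\mu\big[(1+|e|^2)|P_\perp R|^2\big]=o_\varepsilon(1)\,\sigma^2\theta^2,\qquad\|P_\perp T_{ik}\|\le C_\varepsilon r^{-s},\qquad\|P_\perp T_{ik}\|_{\rm HS}\le C_\varepsilon\sigma\theta .\tag{5}$$

Let each of $X,X'$ have the form $P_\perp T_{ik}$ or $P_\perp T_{ik}P$, and put $Y=\langle Xv,X'v\rangle-\langle X,X'\rangle_{\rm HS}$. This is a second-order Gaussian chaos. With $t=2+\log(1/Z)$, hypercontractivity and (1) give
$$\|Y\|_{L^2(\mu)}\le Z^{-1/t}\|Y\|_{L^t(\gamma)}\le Ct\,\|X\|\,\|X'\|_{\rm HS}=o(\sigma^2\theta^2),$$
because $r/\log^2(2/\sigma)\to\infty$. Consequently, whenever $\|\psi\|_{L^2(\mu)}=O(1)$,
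$$\mathbb E_\mu\big[\psi\langle Xv,X'v\rangle\big]=\mathbb E_\mu[\psi]\,\langle X,X'\rangle_{\rm HS}+o(\sigma^2\theta^2).\tag{6}$$
Taking $\psi=1_k$ and using (5), we obtain
$$\sqrt{\operatorname{tr}(P_\perp S)}=\sigma^{-1}\sqrt{\operatorname{tr}(P_\perp S_0)}+o_\varepsilon(1)\,\theta .\tag{7}$$

### B.2. Proof of Theorem 3.2

Subadditivity of $t\mapsto t^{1/s}$ and Jensen's inequality give $\mathbb E|W-W_0|\le\varepsilon$. In particular, $W=O(1)$. Jensen's inequality also gives $W\ge\mathbb E_\mu w(u)$, where $w(u)=\langle\!\langle|A|^{1/s}\rangle\!\rangle>0$. Thus $\mathbb P(W\le t)\le\mathbb P(w\le\sqrt t)+\sqrt t$, and $1/W=O(1)$.

Recall that $\tau_r=\min_{\dim U\le r}\operatorname{tr}(P_\perp S)$. For a lower bound, apply (7) to $U_r+U_0$. For an upper bound, apply it to the sum of $U_0$ and the leading $\lfloor(1-\varepsilon)r\rfloor$-dimensional eigenspace of $S_0$. This gives
$$\tau_r/\theta^2=W^{2s}/(2s-1)+o_\varepsilon(1).$$
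Neither $\tau_r$ nor $W$ depends on $\varepsilon$, so the asymptotic for $\tau_r$ follows. Finally,
$$(\tau_r-\tau_{r+l})/l\le\rho_r\le(\tau_{r-l}-\tau_r)/l .$$
Take $l=\lfloor\delta r\rfloor$ and then let $\delta\to0$. ∎

### B.3. Proof of Theorem 3.3

Since $\sigma,\theta\to0$, the condition $r/\log^2(2/\sigma)\to\infty$ holds. Put $\psi_{ik}=e_i1_k$ and $\mathcal I(U)=\mathbb E_\mu|P_\perp\nabla\eta|^2$. Then
$$\sigma\nabla\eta=\sum_{i,k}\psi_{ik}T_{ik}v+\sum_ie_iR_i .$$

*Step 1: comparing $\mathcal I$ with $S$.* Let $f_k$ be the density of the image of $1_k\gamma$ under $F$. With $\zeta$ standard normal in $\mathbb R^m$,
$$\mathbb E\big|\mathbb E_\mu[1_k(e_ie_j-\delta_{ij})]\big|=\int\big|\mathbb E_\zeta[f_k(y+\sigma\zeta)(\zeta_i\zeta_j-\delta_{ij})]\big|\,dy\to0,$$
by continuity of translation in $L^1$. Hence
$$\mathbb E_\mu[\psi_{ik}\psi_{jl}]=\delta_{ij}\delta_{kl}\,\mu_k+o(1).\tag{8}$$
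By (5)–(8), uniformly over $U\supset U_0$,
$$\sqrt{\mathcal I(U)}=\sqrt{\operatorname{tr}(P_\perp S)}+o_\varepsilon(1)\,\theta .\tag{9}$$

*Step 2: making the coefficients measurable on $U_0$.* Let $\mathbb E_0$ denote prior conditional expectation given $P_{U_0}v$, and put $\tilde e=(\mathbb E_0F-y)/\sigma$. The Poincaré inequality gives $\mathbb E|e-\tilde e|^2\le C_\varepsilon\theta^2$. Also $\mathbb E_01_k\to1_k$ in probability, by the third ingredient of $U_0$.

Let $\tilde\psi_{ik}$ be $\mathbb E_01_k$ times $\tilde e_i$ clipped to $[-\theta^{-1/2},\theta^{-1/2}]$. Then $\mathbb E|\tilde\psi_{ik}-\psi_{ik}|^4\to0$. The operator $H=\sigma^{-1}\sum\tilde\psi_{ik}T_{ik}$ depends only on $P_{U_0}v$ and $y$. By (5) and Cauchy–Schwarz, uniformly over $U\supset U_0$,
$$\|P_\perp H\|\le C_\varepsilon(\theta/r)^{1/2}\to0,\qquad\mathbb E_\mu|P_\perp(\nabla\eta-Hv)|^2=o_\varepsilon(1)\,\theta^2 .$$

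Apply Lemma A.1 to $\mu(\cdot\mid Pv)$, with constant term $P_\perp HPv$ and operator $P_\perp HP_\perp$, and integrate. Evaluating $\mathbb E_\mu|P_\perp HPv|^2$ by (6) and (8), we get
$$-o_\varepsilon(1)\,\theta^2\le\mathrm{KL}(U)-\tfrac14\mathcal I(U)\le\frac C{\sigma^2}\sum_{i,k}\mu_k\|P_\perp T_{ik}P\|_{\rm HS}^2+o_\varepsilon(1)\,\theta^2 .\tag{10}$$

*Step 3: the lower bound.* If $\dim U\le r$, then $\mathrm{KL}(U)\ge\mathrm{KL}(U+U_0)$. By (9), (10) and Theorem 3.2, this is at least $(\frac14-o_\varepsilon(1))\tau_r$, uniformly in $U$.

*Step 4: the upper bound.* Take $U=U_r+U_0$. By (7) and Theorem 3.2, its projector meets the hypotheses of Lemma A.2 with a defect $o_\varepsilon(1)$. Then (9) and (10) give $\mathrm{KL}(U)\le(\frac14+o_\varepsilon(1))\tau_r$.

It remains to remove $V=U\ominus U_r$, which has dimension at most $\varepsilon r$. By (2),
$$\mathrm{KL}(U_r)-\mathrm{KL}(U)\le\sum_{l\ge0}(l+1)^2Y_l,\qquad Y_l=\sigma^{-2}\,\mathbb E_\mu\big[1_{|e|\ge l}|P_V\nabla F|^2\big].$$
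Since $V\perp U_r$, we have $Y_l\le\varepsilon r\rho_r$. As $r\rho_r=O(\theta^2)$, the terms with $l\le\varepsilon^{-1/4}$ total $o_\varepsilon(1)\theta^2$.

Assumption 3.1(3) gives $[\![\nabla F]\!]<\infty$. So there are deterministic subspaces $V_n$, of dimension at most $n$, with $\mathbb E|(I-P_{V_n})\nabla F|^2\le C(n+1)^{1-2s}$ for all $n\ge0$. Split $V$ into $V\cap V_n^\perp$ and an orthogonal complement of dimension at most $n$. This gives
$$Y_l\le n\rho_r+\sigma^{-2}\,\mathbb E_\mu\big[1_{|e|\ge l}|(I-P_{V_n})\nabla F|^2\big].$$
Choose $n=\lfloor2^{-l}r\rfloor$. The last term then has mean at most $C\,2^{(2s-1)l}\,\mathbb P(|e|\ge l)\,\theta^2$. Hence the terms with $l>\varepsilon^{-1/4}$ also total $o_\varepsilon(1)\theta^2$. ∎

## Appendix C. Proof of Theorem 3.4

Fix $\varepsilon>0$. Since $\mathcal X$ is separable, we can choose finitely many balls $\mathcal O_j$ from Assumption 3.1(2), and a number $L$, so that
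$$\mathcal A=\Big\{u\in\bigcup_j\mathcal O_j,\ |e|\le L\Big\}\quad\text{satisfies}\quad\mathbb E\,\mu(\mathcal A^c)\le\varepsilon\ \text{ for all }\sigma.$$

Fix one ball and a subspace $U$ with $\dim U\le r$. The space $E=E_{2r+3}\cap U^\perp$ has dimension $n\ge r+3$. Freeze the components orthogonal to $E$. As a function of $w\in E$, the observation $a\cdot F$ is then $\lambda$-strongly convex on the convex set where $u$ lies in the ball, with $\lambda\sqrt n\ge c\sigma\theta$. On $\mathcal A$ it lies in an interval of length $2L\sigma$.

We apply Lemma A.3, exhausting the convex set by compact sets. We also use the fact that every ball of radius $\sqrt n/2$ has standard Gaussian measure at most $\exp(-cn)$.

*Part 1.* We may enlarge $r$ so that $r\to\infty$ while still $\theta\to\infty$. Summing over the balls gives
$$\gamma_{U,z}(\mathcal A)\le C_\varepsilon\big(\theta^{-1}+\exp(-cr)\big)$$
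for every $U$, $z$ and $y$. The same bound holds for mixtures. Now use $\|\mu-\pi\|_{\rm TV}\ge\mu(\mathcal A)-\pi(\mathcal A)$ and let $\varepsilon\to0$.

*Part 2.* Let $\ell=d\mu/d\gamma$. Let $\Gamma$ be the law of $(v,v')$ in (3) when $v\sim\gamma$, which is symmetric. Then
$$\mathrm{acc}(U,b)=\int\min\{\ell(v),\ell(v')\}\,d\Gamma\le\mu(\mathcal A^c)+\int\ell(v)1_{\mathcal A}(v')\,d\Gamma .$$
Freeze the components of $v$ and $v'$ orthogonal to $E$. Where $|P_Ev'-x_0|\ge\sqrt n/2$, apply Lemma A.3 conditionally on $v$. Elsewhere, use $\ell\le1/Z$ and the fact that $P_Ev'$ is standard normal under $\Gamma$. The last integral is therefore at most
$$C_\varepsilon\big((b\theta)^{-1}+Z^{-1}\exp(-cr)\big).$$
By (1), this tends to zero if $b\theta\to\infty$.

For the converse, join $v$ to $v'$ by a rotation through the angle $\arcsin b$, as in the Maurey–Pisier argument. The position has law $\gamma$, and the velocity is an independent white noise on $U^\perp$. With $U=U_r$,
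$$1-\mathrm{acc}(U_r,b)=\tfrac12\int|\ell(v)-\ell(v')|\,d\Gamma\le b\,\mathbb E_\mu|P_\perp\nabla\eta|\le b\sqrt{\tau_r\,\mathbb E_\mu|e|^2}=O(b\theta).\qquad∎$$

## Appendix D. Proof of Theorem 4.1

Let $M$ denote any quantity bounded by $C\exp(C\|u\|_{\mathcal X})$. By Fernique's theorem it has all moments. Let $\delta_1(x)$ and $\delta_2(x)$ be the distances to the sensors and to $\partial\Omega$, and put
$$\delta=\min(\delta_1,\delta_2),\qquad\omega=\delta_1^{-d}+\delta_2^{-1},\qquad\Omega_0=\Omega\setminus\{x_1,\dots,x_m\}.$$
Note that $sd=2\alpha$, and that $\omega^{1/s}$ is integrable because $s>1$.

### D.1. Gradient bounds

For $1<t<\infty$, the problem $\int\kappa\nabla w\cdot\nabla\phi=\int X\cdot\nabla\phi$ has a solution, unique up to constants, with
$$\|\nabla w\|_{L^t}\le M\|X\|_{L^t}.$$
To see the dependence on $u$, reflect evenly to obtain a periodic problem, and cover by balls of radius $(1+\|u\|_{\mathcal X})^{-1/\beta}$. Rescale each ball to unit size and divide $\kappa$ by its central value. The coefficient then has universal ellipticity and Hölder bounds. The interior $W^{1,t}$ estimate [15, Ch. 7] and the energy estimate cover $t\ge2$, and duality covers $t<2$.

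The same rescaling applies to the interior estimates of [16, Thms. 8.17 and 8.32]. If $|\nabla\cdot(\kappa\nabla w)|\le C$ on $B(x,2\ell)$ with $\ell\le1$, then
$$\sup_{B(x,\ell)}|\nabla w|\le M\big(1+\ell^{-d/t}\|\nabla w\|_{L^t}\big),$$
and $\nabla w$ has a corresponding local $C^\beta$ bound.

Split the functional defining $q_i$ by adding and subtracting the mean of $\phi$ over $\Omega$. The point part is bounded by $C\|\nabla\phi\|_{L^{d/\nu}}$, so we use $t=d/(d-\nu)$ in the reflected problem. The boundary part is bounded by $C\|\nabla\phi\|_{L^1}$, so we use $t=d/(1-\nu)$ inside $\Omega$. Treating $p$ by reflection, we get
$$|\nabla p|\le M,\qquad|\nabla q_i|\le M\delta^\nu\omega .\tag{11}$$
By interpolation, these gradients depend continuously on $u$, uniformly on compact subsets of $\Omega_0$.

The implicit function theorem in $W^{1,t}$, $t>d$, shows that $F$ is smooth. Differentiating the equation gives
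$$F_i'(u)h=\int_\Omega g_ih,\qquad g_i=-\kappa\nabla p\cdot\nabla q_i .$$
Thus $\|F'(u)\|\le M$ and $\nabla F_i=Kg_i$, where $g_i$ is extended by zero.

### D.2. Curvature and density

For $a\ne0$, put $q=\sum a_iq_i$, $G_p=\kappa^{1/2}\nabla p$ and $G_q=\kappa^{1/2}\nabla q$. Let $\Pi$ be the orthogonal projector of $L^2(\Omega;\mathbb R^d)$ onto $\kappa^{1/2}\nabla H^1(\Omega)$. The first variation $p'$ in the direction $h$ satisfies $\kappa^{1/2}\nabla p'=-\Pi(hG_p)$. Differentiating again and testing with $q$ gives, for $h\in C_c^\infty(\Omega_0)$,
$$a\cdot F''(u)[h,h]=\big\langle(2\Pi-I)(hG_p),\,hG_q\big\rangle .\tag{12}$$

Fix $u_0$ and $a$. The set $\{\nabla p\ne0\}$ is open and dense, by the hypothesis on $f$. Also $q$ is not constant, since the sensors are distinct. So there is a point $x_0\in\Omega_0$ at which the values $G_p^0$ and $G_q^0$ are both nonzero. Choose orthonormal coordinate vectors $\mathbf e_k$ such that
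$$(2\mathbf e_1\mathbf e_1^\top-I)G_p^0\cdot G_q^0=|G_p^0||G_q^0|.$$
In particular, $A(u_0;\cdot,\cdot)$ is nonzero on an open set.

Given $\varepsilon$, choose a ball $B_0$ about $x_0$ and a product of balls about $(u_0,a)$ on which $u$, $G_p$ and $G_q$ stay within $\varepsilon$ of their central values. Fix a nonzero $\phi_0\in C_c^\infty$ with $\|\partial_k\phi_0\|_{L^2}\le\varepsilon\|\partial_1\phi_0\|_{L^2}$ for $k\ge2$. Place $n$ disjointly supported copies of it in $B_0$, at scale $cn^{-1/d}$. Let $\phi$ be in their span and put $h=\partial_1\phi$.

Up to $O(\varepsilon)\|h\|_{L^2}$ and constant factors, the field $h\mathbf e_1$ equals $\kappa^{1/2}\nabla\phi$, which lies in the range of $\Pi$. Likewise, for $k\ge2$, the field $h\mathbf e_k$ equals $\kappa^{-1/2}(\partial_1\phi\,\mathbf e_k-\partial_k\phi\,\mathbf e_1)$, which lies in the kernel of $\Pi$. Hence (12) gives
$$a\cdot F''(u)[h,h]\ge\big(|G_p^0||G_q^0|-O(\varepsilon)\big)\|h\|_{L^2}^2 .$$
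Scaling at integer Sobolev orders, followed by interpolation, gives $|K^{-1}h|^2\le Cn^s\|h\|_{L^2}^2$. This proves Assumption 3.1(2), locally uniformly in $a$.

Now take $n=m+1$ and restrict $v$ to a translate of $E_n$. By the implicit function theorem, the critical points of $a\cdot F$ in the ball, as $a$ varies locally, lie in a $C^1$ image of an open subset of $\mathbb R^m$. This is a null set in $E_n$. Countably many such neighbourhoods cover $\mathcal X\times(\mathbb R^m\setminus0)$. So the $\nabla F_i$ are almost surely linearly independent, and $F(u)$ has a density by the Bouleau–Hirsch criterion [17, Thm. 2.1.2]. This completes Assumption 3.1(1).

### D.3. Removing the sensors and the boundary

Fix $x\in\Omega_0$ and $w\in\{p,q_i\}$. Put $N=1$ for $p$ and $N=\delta(x)^\nu\omega(x)$ for $q_i$. For any fixed $k\ge2$, let $\Phi(\ell)$ be the $L^k(\gamma)$ norm of the root mean square oscillation of $\nabla w$ on $B(x,\ell)$.

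Compare $w$ with its harmonic replacement on this ball. The increments of $u$ at distance $\ell$ have moments of order $\ell^\nu$, so (11) gives
$$\Phi(\vartheta\ell)\le C_d\vartheta\,\Phi(\ell)+C_\vartheta N\ell^\nu\qquad(\ell\le\delta(x)/2,\ \vartheta<1).$$
Choose $\vartheta$ with $C_d\vartheta\le\vartheta^\nu/2$ and iterate. This yields
$$\Phi(\ell)\le CN\,(\ell/\delta(x))^\nu.\tag{13}$$

For a dyadic cube $Q$ of side $\ell$ and a random function $g$ with mean $g_Q$ on $Q$, define
$$\mathcal E_Q(g)=\ell^{2\nu}\,\mathbb E\|g-g_Q\|_{L^1(Q)}^2.$$
Then
$$\mathcal E_Q(g_i)\le C\ell^{2sd}\inf_Q\omega^2 .\tag{14}$$
If $\delta\ge C\ell$ on $Q$, this follows from (11) and (13). Otherwise it follows by integrating (11) over $Q$.

Given a partition of $\Omega$ into dyadic cubes, let $\mathcal J$ be the $L^2$ projection onto piecewise polynomials of degree $\lfloor\alpha\rfloor$. It is uniformly bounded on each $L^1(Q)$. A function $\phi\in H^\alpha$ is within $C\ell^\nu|\phi|_{H^\alpha(Q)}$ of such a polynomial, uniformly on $Q$ [12]. The squares of these seminorms sum to at most $C\|\phi\|^2_{H^\alpha}$. By duality,
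$$\mathbb E|K(g-\mathcal Jg)|^2\le C\sum_Q\mathcal E_Q(g).\tag{15}$$
Moreover, $K\mathcal Jg$ lies in a fixed subspace whose dimension is proportional to the number of cubes.

Let $\chi\in C_c^\infty(\Omega_0)$ take values in $[0,1]$ and equal one on $\{\delta\ge\delta_0\}$. Put $I_0=\int_{\{\delta<2\delta_0\}}\omega^{1/s}$. For all sufficiently small cubes, $g=(1-\chi)g_i$ satisfies (14) with a constant independent of $\chi$, and $\mathcal E_Q(g)=0$ unless $Q\subset\{\delta<2\delta_0\}$. Summing over dyadic side lengths gives
$$\#\{Q:\mathcal E_Q(g)>t\}\le O(1)+\int_{\{\delta<2\delta_0\}}\ \sum_{\ell:\,C\ell^{2sd}\omega^2>t}\ell^{-d}\,dx\le O(1)+CI_0\,t^{-1/(2s)} .$$
Subdivide cubes until $\mathcal E_Q(g)\le t$, apply (15), and let $t\to0$. We obtain
$$[\![K(1-\chi)g_i]\!]\le CI_0^{\,s},\tag{16}$$
which tends to zero with $\delta_0$.

### D.4. Linearization in the interior

Let $Y^k$ be the stationary Gaussian vector field obtained by applying the multiplier $\xi\xi_k/|\xi|^2$ to $u$ on $\mathbb R^d$. Then $Y^k$ is curl-free, $u\mathbf e_k-Y^k$ is divergence-free, and $\sum_kY^k_k=u$.

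Put $\Delta_zg=|z|^{-\nu}(g(\cdot+z)-g)$ and let $w\in\{p,q_i\}$. On compact subsets of $\Omega_0$, the $L^2$ norms of $\Delta_zu$, $\Delta_zY^k$ and $\Delta_z\nabla w$ have bounded moments as $z\to0$. For the last field this follows from (13). All three tend to zero as distributions, because $\nu<1$. We claim that
$$X_z:=\Delta_z\nabla w+\sum_k\partial_kw\,\Delta_zY^k\to0\quad\text{in }L^2_{\rm loc}(\Omega_0),\text{ with all moments.}\tag{17}$$

Fix a sequence $z\to0$. After multiplying by the indicator that the three norms are at most a large constant, we may argue pathwise with bounded, weakly null sequences. By continuity of $u$ and $\nabla w$,
$$\kappa X_z=\Delta_z(\kappa\nabla w)-\sum_k\kappa\,\partial_kw\,\Delta_z(u\mathbf e_k-Y^k)+o(1)\quad\text{in }L^2_{\rm loc}.$$
The divergence of the first term is $-\Delta_zf$ or zero, and tends to zero uniformly. Approximate the continuous factors $\partial_kw$ and $\kappa\,\partial_kw$ uniformly by smooth functions. This shows that $\operatorname{curl}X_z$ and $\operatorname{div}(\kappa X_z)$ tend to zero in $H^{-1}_{\rm loc}$. For weakly null $L^2$ fields with these properties, the div–curl lemma [13] gives $\kappa X_z\cdot X_z\to0$ as distributions. The moment bounds remove the indicator and prove (17).

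The product rule and (17) now give, in the same sense,
$$\Delta_zg_i=\sum_{k,l}B^i_{kl}\,\Delta_zY^k_l+o(1),\qquad B^i_{kl}=\kappa\,(2\,\partial_kp\,\partial_lq_i-\delta_{kl}\nabla p\cdot\nabla q_i).$$
By separability, we can choose functions $\tilde B^i$ of $u$, taking finitely many values in $C_c^\infty(\Omega_0;\mathbb R^{d\times d})$, with $\mathbb E\|\chi B^i-\tilde B^i\|_\infty^4\le\varepsilon^4$. Put $G_i=\chi g_i-\sum\tilde B^i_{kl}Y^k_l$. By Cauchy–Schwarz,
$$\limsup_{z\to0}\mathbb E\|\Delta_zG_i\|_{L^2}^2\le C\varepsilon^2.$$
On the uniform partition of small side $\ell$, this implies
$$\sum_Q\mathcal E_Q(G_i)\le\ell^{2\nu+d}\sum_Q\mathbb E\|G_i-(G_i)_Q\|_{L^2(Q)}^2\le C\varepsilon^2\ell^{4\nu+d}.$$
Since $4\nu+d=d(2s-1)$, (15) yields $[\![KG_i]\!]\le C\varepsilon$.

For each value of $\tilde B^i$, consider the operator $v\mapsto K\sum\tilde B^i_{kl}Y^k_l$. Cut off the multiplier near $\xi=0$, and insert spatial cutoffs equal to one near $\bar\Omega$ on both sides. These changes have rapidly decaying singular values. The result is an operator of order $-sd$ with the real principal symbol $c_0|\xi|^{-2\alpha-2}\,\xi^\top\tilde B^i\xi$. It differs from its self-adjoint part by an operator of lower order. None of these differences contributes to $[\![\cdot]\!]$.

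Take the self-adjoint parts as the operators in Assumption 3.1(3), with the partition given by the values of $\tilde B$. By (16), the remainder satisfies $[\![R]\!]\le C(I_0^s+\varepsilon)$. By (11), the symbol error is at most $C(I_0+\varepsilon^{1/s})$. Both can be made arbitrarily small. ∎

## Appendix E. Proof of Theorem 5.1

The solution depends smoothly on $u$, with bounded first derivative. Its first variation is $h+\mathcal V_uh$, where
$$\mathcal V_uh(t)=\int_0^t\exp\Big(\int_\tau^tf'(p)\Big)f'(p_\tau)h(\tau)\,d\tau .$$
Variation of constants gives
$$\nabla F_i=g_i,\qquad F_i''(u)[h,h]=\int_0^TB_i\,(h+\mathcal V_uh)^2,\qquad B_i=f''(p)\,g_i.$$
The $g_i$ are linearly independent because they jump at distinct times. So $F(u)$ has a density [17, Thm. 2.1.2], and Condition 1 holds.

By Girsanov's theorem, the range of $p$ before time $t_m$ almost surely contains a neighbourhood of zero. For almost every $u_0$, there are therefore a time interval and a ball about $u_0$ on which $\pm B_m\ge c>0$. In particular, $A$ is nonzero.

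Let $\phi$ be in the span of $n$ disjoint copies of a bump in that interval, at scale $c/n$, and put $h=\phi'$. In $L^2$ we have $\|\phi\|\le C\|h\|/n$ and $\|h'\|\le Cn\|h\|$. Compactness of $\mathcal V_{u_0}$ gives $\|\mathcal V_{u_0}h\|=o(\|h\|)$ uniformly as $n\to\infty$, and $\mathcal V_u$ is norm-continuous in $u$. After shrinking the ball,
$$\pm F_m''(u)[h,h]\ge c\|h\|^2\ge cn^{-2}\|h'\|^2$$
for large $n$. Passing to subspaces covers small $n$. Since $h=Kh'$, this is Condition 2.

For Condition 3, choose functions $\tilde B_i$ of $u$, taking finitely many values in $C_c^\infty(0,T)$, with $\mathbb E\|B_i-\tilde B_i\|_{L^4}^4\le\varepsilon^4$. Put $R_i=g_i-K^*\tilde B_iKv$. On either side of $t_i$,
$$R_i'=-f'(p)\,g_i+\tilde B_iu .$$
Define $\Delta_z$ with $\nu=1/2$, using only increments that do not cross $t_i$. Taylor's formula gives $\Delta_zR_i'=(\tilde B_i-B_i)\Delta_zu+o(1)$ in mean square. Hence $\limsup_{z\to0}\mathbb E\|\Delta_zR_i'\|^2\le C\varepsilon^2$.

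Approximate $R_i$ by discontinuous piecewise linear functions on a quasi-uniform mesh of size $\ell$ that contains the observation times. By the Poincaré inequality, the mean square error is at most $C\varepsilon^2\ell^3$ for small $\ell$. Thus $[\![R]\!]\le C\varepsilon$.

Finally, up to finite rank, $K^*\tilde B_iK$ is a self-adjoint operator of order $-2$ with principal symbol $\tilde B_i\,\xi^{-2}$. The symbol error is at most $C\sqrt\varepsilon$. ∎
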